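# Running Gradient Method for Nonconvex Problems with Fluctuating Costs: Tracking and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking guarantees for time-varying nonconvex problems usually assume a continuous Karush–Kuhn–Tucker (KKT) trajectory, positive curvature along it, and a nearby initial point. We show that all three assumptions can be dropped when the linear part of the cost has a Brownian component. We assume bounded nearly feasible sets, Lipschitz data and Hessians, a uniform linear independence constraint qualification, and a feasible initial point. Let $P$ bound the dimensions, the problem constants, the noise level and its reciprocal, and let $m$ be the number of inequality constraints. We give a running method that takes one gradient step per sample, projected onto the linearized constraints. If the sampling interval satisfies $\Delta\le P^{-C(1+\log(m+1)/\log\log P)}$, with $C$ an absolute constant, then at all but an expected fraction $1/P$ of the samples the iterate is within $P^{C}\sqrt\Delta$ of an exact strict local minimizer with curvature at least $P^{-C}$.

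Simulating the fluctuations gives a result for time-invariant problems under the same assumptions. After a Gaussian perturbation of the cost vector, a strict local minimizer can be computed to distance $\varepsilon$ with probability at least $1-3/P$. The cost is $\lceil\log_2(1/\varepsilon)\rceil$ iterations plus an overhead independent of $\varepsilon$. The overhead is polynomial in $P$ for equality constraints and quasi-polynomial in general.

**Key words.** time-varying optimization, nonconvex optimization, running algorithms, tracking, smoothed analysis

## 1. Introduction

We study time-varying problems of the form

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & c(x,t)-\xi(t)^Tx\\
\text{s.t.}\quad & f_i(x,t)\le 0,\quad i=1,\dots,m,\\
& f_i(x,t)=0,\quad i=m+1,\dots,m+p,
\end{aligned}
\tag{1.1}
$$

where $t\in[0,1]$ and the functions $c$ and $f_i$ are deterministic, smooth and possibly nonconvex. The vector $\xi(t)=\sigma W(t)$ is a multiple of a standard Brownian motion in $\mathbb R^n$. It can represent fluctuating prices, or a fluctuating target in a quadratic cost. The problem is sampled at the times $t_\tau=\tau\Delta$, where $\Delta=1/T$, and a *running* algorithm performs one update per sample.

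Tang, Dall'Anese, Bernstein and Low [1] bounded the distance from a running primal-dual method to a KKT trajectory. They require the trajectory to be Lipschitz, the problem to be sufficiently convex around it, and the method to start close to it. They observe that such assumptions may fail in their power system application, and they leave open the efficient treatment of jumps. This raises a basic question: why should a running method be near a well-conditioned local minimizer at all?

This paper shows that random variation in time is enough to put it there. The contributions are as follows. All of them are under Assumption 2.1, whose constants are bounded by a single parameter $P$.

(i) For small enough $\Delta$, a running first-order method is within $P^{O(1)}\sqrt\Delta$ of an exact KKT point at all but an expected fraction $1/P$ of the samples (Theorem 3.2). That point is a strict local minimizer with curvature at least $P^{-O(1)}$. There may be exponentially many KKT trajectories, and they may bifurcate, merge or terminate.

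(ii) The required number of samples is $P^{O(1+\log(m+1)/\log\log P)}$. This is polynomial when $m\le(\log P)^{O(1)}$, however many equality constraints there are. It is quasi-polynomial in general.

(iii) For a time-invariant nonconvex problem with a randomly perturbed cost vector, the same number of steps and $\lceil\log_2(1/\varepsilon)\rceil$ further iterations locate a strict local minimizer to distance $\varepsilon$, with probability at least $1-3/P$ (Theorem 4.1). This covers box-constrained quadratic programs, for which finding a KKT point is CLS-complete in the worst case [13].

(iv) Good conditioning is a property of the points that the method finds. Section 5 gives a problem in which every small perturbation leaves an exponentially ill-conditioned local minimizer.

Earlier distance bounds for nonconvex tracking assume a regular solution trajectory [1, 2, 3, 5], and quantitative bounds on its speed rely on second-order conditions [4]. Without such assumptions, the guarantees in [6, 7] concern stationarity measures. Section 5 shows that these can be exponentially smaller than the distance to a KKT point. Ding, Lavaei and Arcak [8] study another benefit of time variation, namely escape from spurious minimizers.

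Spingarn and Rockafellar [9] showed that nondegeneracy is generic, but their result is qualitative. Within the smoothed analysis of Spielman and Teng [10], linear rates for gradient methods are known for zero-sum games [11] and convex problems [12]. For general nonconvex costs, perturbed gradient descent finds approximate second-order stationary points in time polynomial in $1/\varepsilon$ [15]. We know of no earlier smoothed bound for general nonconvex programs that is logarithmic in $1/\varepsilon$ and subexponential in the dimension.

Several ingredients are borrowed. The gradient step is the one used for feedback optimization in [17], and its merit function analysis is classical [18]. Separating two distant solutions by a random linear term is the idea behind isolation lemmas [19]. Lemma 3.4 balances rank against a union bound, as in [14]. Lemma 3.5 uses the amplification of noise along a lowest eigenvector, as in [15]. Revealing a perturbation gradually through a Brownian motion is in the spirit of stochastic localization [16].

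Section 2 states the assumptions and the algorithm. Section 3 presents the tracking theorem, and Section 4 applies it to time-invariant problems. Section 5 contains the example, and Section 6 concludes. The local estimates are proved in the appendices.

### Notation

Norms are Euclidean or spectral, and $B_n(r)$ is the closed ball of radius $r$ about the origin. We write $f=(f_1,\dots,f_{m+p})$ and denote its Jacobian in $x$ by $J(x,t)$. An index set used as a subscript selects entries or rows. Put

$$
\mathcal K=(-\infty,0]^m\times\{0\}^p,\qquad
\psi(x,t)=\operatorname{dist}(f(x,t),\mathcal K),\qquad
\mathcal L(x,\lambda,t)=c(x,t)+\lambda^Tf(x,t).
$$

The *curvature* of a KKT point is the minimum of $v^T\nabla^2_{xx}\mathcal L\,v$ over unit vectors $v$ orthogonal to all active constraint gradients. It is $+\infty$ if there is no such vector. A strictly complementary KKT point with positive curvature is a strict local minimizer [20, Theorem 12.6].

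We write $\xi_\tau=\xi(t_\tau)$, and $\mathcal F_\tau$ for the $\sigma$-field generated by $\xi_0,\dots,\xi_\tau$. The symbol $O^*(B)$ denotes a quantity of norm at most $P^CB$, where $C$ is an absolute constant.

## 2. Problem formulation and algorithm

**Assumption 2.1.** There are a number $P\ge16$ and a convex set $\mathcal D\subseteq B_n(P)$ such that $n\le P$, $m+p\le P$, $1/P\le\sigma\le P$, and the following hold.

(a) For every $t$, the set $\mathcal D$ contains all points within distance $1/P$ of the nearly feasible set $\mathcal C(t):=\{x:\psi(x,t)\le1/P\}$.

(b) The functions $c$ and $f_i$ are twice continuously differentiable in $x$. On $\mathcal D\times[0,1]$, these functions and their gradients and Hessians in $x$ are bounded by $P$ and are $P$-Lipschitz.

(c) If $x\in\mathcal C(t)$, then $\|J(x,t)^Tu\|\ge\|u\|/P$ for every $u$ supported on $I(x,t):=\{i:f_i(x,t)\ge-1/P\}$.

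(d) A deterministic point $\hat x_0$ that is feasible at $t=0$ is given.

**Remark 2.2.** Part (c) is a uniform linear independence constraint qualification (LICQ), and is stronger than the qualification used in [1]. It implies that for every $A\subseteq I(x,t)$ the matrix $J_A(x,t)$ has a right inverse of norm at most $P$. The assumption remains valid when $P$ is increased, so a failure probability $1/P$ can be made as small as desired.

The algorithm uses the parameters

$$
\alpha=P^{-9},\qquad Q=\lceil P^{C_0}\rceil,\qquad
L=\left\lceil\frac{\log(m+1)}{\log\log_3P}\right\rceil,\qquad
N_j=Q^{4j+2},\qquad \theta=Q^2\Delta .
$$

Here $C_0$ is a sufficiently large absolute constant. It is fixed last, and no exponent hidden in $O^*$ depends on it. Thus a quantity $O^*(Q^{-1/2})$ can be made smaller than any fixed power of $1/P$. Note that $L\le m\le P$.

Throughout, we require

$$
T\ge Q^{4L+6}. \tag{2.1}
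$$

The length scales of the analysis then satisfy

$$
r_j:=\sqrt{N_j\Delta}=Q^{2j+1}\sqrt\Delta\le Q^{-2},\qquad 0\le j\le L. \tag{2.2}
$$

Define a set of lags and a merit function by

$$
\mathcal N=\{N_j,\,2N_j:1\le j\le L\},\qquad
\Psi_\tau(x)=c(x,t_\tau)-\xi_\tau^Tx+P^5\psi(x,t_\tau).
$$

For $\tau=1,\dots,T$, the **running gradient method with recall** does the following.

1. *Warm start.* Among the points $\hat x_{\tau-k}$ with $k\in\mathcal N$ and $k\le\tau$, take the one with the smallest $\Psi_\tau$, breaking ties by the smallest $k$. If its merit is at most $\Psi_\tau(\hat x_{\tau-1})-\theta$, call it $w_\tau$; this is a *recall*. Otherwise, or if there is no candidate, set $w_\tau=\hat x_{\tau-1}$.

2. *Gradient step.* Let $d_\tau$ and $\hat\lambda_\tau$ be the solution and multiplier of

$$
\min_d\ \big(\nabla_xc(w_\tau,t_\tau)-\xi_\tau\big)^Td+\frac{\|d\|^2}{2\alpha}
\quad\text{s.t.}\quad f(w_\tau,t_\tau)+J(w_\tau,t_\tau)d\in\mathcal K .
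\tag{2.3}
$$

The new iterate is $\hat x_\tau=w_\tau+d_\tau$, and we write $\hat z_\tau=(\hat x_\tau,\hat\lambda_\tau)$. As a *safeguard*, from the first $\tau$ with $\|\xi_\tau\|>P^3$ onward, step 2 is replaced by $d_\tau=0$ and $\hat\lambda_\tau=0$. By Doob's inequality, this happens with probability at most $n\sigma^2/P^6\le P^{-3}$.

A step needs at most $2L+1$ evaluations of $(c,f)$, one evaluation of their gradients, and one projection onto a polyhedron. When $m=0$ there are no recalls, and (2.3) is a linear system.

**Lemma 2.3.** *The method is well defined and its iterates lie in $\mathcal D$. At every step,*

$$
\Psi_\tau(\hat x_\tau)\le\Psi_\tau(w_\tau)-\|d_\tau\|^2/(2\alpha). \tag{2.4}
$$

*Before the safeguard acts, $\psi(\hat x_\tau,t_\tau)\le\alpha/2$ and $\|\hat\lambda_\tau\|\le P^5$.*

The proof is given in Appendix A.

## 3. Main tracking results

Consider a step before the safeguard acts, and let

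$$
g_\tau=f(w_\tau,t_\tau)+J(w_\tau,t_\tau)d_\tau\in\mathcal K .
$$

For $i\le m$ we have $\hat\lambda_{\tau,i}\ge0$ and $\hat\lambda_{\tau,i}\,g_{\tau,i}=0$. Taylor's theorem and the optimality condition of (2.3) give

$$
f(\hat x_\tau,t_\tau)=g_\tau+O^*(\|d_\tau\|^2),\qquad
\nabla_x\mathcal L(w_\tau,\hat\lambda_\tau,t_\tau)=\xi_\tau-d_\tau/\alpha .
\tag{3.1}
$$

We use the quantities

$$
J_\tau=J(\hat x_\tau,t_\tau),\qquad
H_\tau=\nabla^2_{xx}\mathcal L(\hat x_\tau,\hat\lambda_\tau,t_\tau),\qquad
\mathcal A_\tau=\{i:g_{\tau,i}=0\},
$$

$$
\mathcal T_\tau=\ker\,(J_\tau)_{\mathcal A_\tau},\qquad
\Lambda_\tau=\min_{v\in\mathcal T_\tau,\ \|v\|=1}v^TH_\tau v,\qquad
\mathcal U_\tau(\eta)=\{i\le m:\hat\lambda_{\tau,i}-g_{\tau,i}\le\eta\},
$$

with $\Lambda_\tau=+\infty$ if $\mathcal T_\tau=\{0\}$. The set $\mathcal U_\tau(\eta)$ collects the inequalities whose multiplier and slack are both at most $\eta$.

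**Definition 3.1.** Step $\tau$ is *regular* if the safeguard has not acted and

$$
\|d_\tau\|\le\sqrt{Q\Delta},\qquad \mathcal U_\tau(Q^2\sqrt\Delta)=\emptyset,\qquad \Lambda_\tau\ge1/Q .
$$

Regularity can be checked from the current iterate.

**Theorem 3.2.** *Suppose that Assumption 2.1 and (2.1) hold.*

*(a) The expected number of regular steps is at least $(1-1/P)T$.*

*(b) At every regular step $\tau$, problem (1.1) at time $t_\tau$ has a strictly complementary KKT point $z_\tau^*=(x^*_\tau,\lambda^*_\tau)$ with curvature at least $1/(2Q)$ such that*

$$
\|\hat z_\tau-z^*_\tau\|\le Q^2\sqrt\Delta .
$$

*In particular, $x^*_\tau$ is a strict local minimizer.*

The following heuristic explains the result, but is not used in the proof. Along a nondegenerate unconstrained minimizer with Hessian $H$, Itô's formula gives the optimal value the drift $\partial_tc-\frac{\sigma^2}{2}\operatorname{tr}H^{-1}$. Jumps of a descent method only lower the value further. Since the expected value is bounded, $H$ cannot be nearly singular for long. This reasoning concerns one causally chosen minimizer, so the number of other minimizers does not matter.

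The first lemma is the form of this energy argument that we need.

**Lemma 3.3.** *We have*

$$
\sum_{\tau=1}^T\mathbb E\|d_\tau\|^2=O^*(1),\qquad
\mathbb E[\text{number of recalls}]=O^*(1/\theta), \tag{3.2}
$$

*and, for $1\le j\le L$,*

$$
\Delta\sum_{\tau=N_j}^{T-N_j}\mathbb E\|\hat x_\tau-\hat x_{\tau-N_j}\|=O^*(r_j). \tag{3.3}
$$

*Proof.* Let $\phi_\tau=\mathbb E\Psi_\tau(\hat x_\tau)$, so that $\phi_\tau=O^*(1)$. For $s\le\tau$, the increment $\xi_\tau-\xi_s$ is centered and independent of $\hat x_s$. Hence

$$
\mathbb E\Psi_\tau(\hat x_s)=\phi_s+O^*((\tau-s)\Delta). \tag{3.4}
$$

By (2.4) and the recall rule,

$$
\Psi_\tau(\hat x_\tau)\le\Psi_\tau(\hat x_{\tau-1})-\frac{\|d_\tau\|^2}{2\alpha}-\theta\,\mathbf 1\{\text{recall at }\tau\}.
$$

Taking expectations, using (3.4) and summing over $\tau$ proves (3.2).

Now write $N=N_j$ and $r=r_j$, and let $N\le\tau\le T-N$. Put $Y=\Psi_{\tau+N}(\hat x_\tau)$ and $Y'=\Psi_{\tau+N}(\hat x_{\tau-N})$. Both points are candidates at step $\tau+N$, so

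$$
\Psi_{\tau+N}(\hat x_{\tau+N})\le\min\{Y,Y'\}+\theta=\tfrac12(Y+Y')-\tfrac12|Y-Y'|+\theta .
$$

Given $\mathcal F_\tau$, the difference $Y-Y'$ is Gaussian with standard deviation $\sigma r\|\hat x_\tau-\hat x_{\tau-N}\|$. Whatever its mean, its expected absolute value is at least $\sqrt{2/\pi}$ times this number. Using (3.4) and $\theta\le r^2$, we obtain

$$
\frac{\sigma r}{\sqrt{2\pi}}\,\mathbb E\|\hat x_\tau-\hat x_{\tau-N}\|
\le\tfrac12(\phi_\tau+\phi_{\tau-N})-\phi_{\tau+N}+O^*(r^2).
$$

When we sum over $\tau$, the terms in $\phi$ telescope to $O^*(N)$. The errors add up to $O^*(Tr^2)=O^*(N)$. Multiplying by $\Delta/r$ gives (3.3). ∎

Call $\tau$ *interior* if $2N_L<\tau\le T-N_L$. By (2.2), the other steps form a fraction at most $3Q^{-4}$. For interior $\tau$, define $s_0=\tau$ and $s_j=s_{j-1}-N_j\ge1$ for $1\le j\le L$. Let

$$
X_\tau=\sum_{j=0}^L\frac{\|d_{s_j}\|}{\sqrt\Delta}
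+\sum_{j=1}^L\frac{\|\hat x_{s_{j-1}}-\hat x_{s_j}\|+\|\xi_{s_{j-1}}-\xi_{s_j}\|}{r_j}
+\sum_{k=\tau+1}^{\tau+Q}\frac{\|d_k\|+\|\xi_k-\xi_{k-1}\|}{r_0}.
$$

The Cauchy–Schwarz inequality and (3.2) give $\Delta\sum_k\mathbb E\|d_k\|=O^*(\sqrt\Delta)$. Together with (3.3) and $r_0=Q\sqrt\Delta$, this yields $\Delta\sum_{\tau\text{ interior}}\mathbb EX_\tau=O^*(1)$. By Markov's inequality, we can fix $K=O^*(1)$ such that

$$
\Delta\sum_{\tau\text{ interior}}\Pr(X_\tau>K)\le\frac1{2P}.
$$

Let $\mathcal G_\tau$ be the event that $X_\tau\le K$, the safeguard never acts, and no recall occurs at steps $\tau+1,\dots,\tau+Q$. By (3.2), the last condition fails with average probability $O^*(Q\Delta/\theta)=O^*(1/Q)$. Therefore

$$
\Delta\sum_{\tau\text{ interior}}\Pr(\mathcal G_\tau^c)\le\frac1{2P}+P^{-3}+O^*(1/Q). \tag{3.5}
$$

For a fixed interior $\tau$, put $k_j=|\mathcal U_{s_j}(Qr_j)|$. The next three lemmas are proved in Appendices C–E. The first shows that the number of nearly degenerate constraints falls from each scale to the next finer one.

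**Lemma 3.4.** *For interior $\tau$ and $1\le j\le L$,*

$$
\Pr\big(\mathcal G_\tau\cap\{k_{j-1}>k_j/\log_3P\}\big)=O^*(1/Q).
$$

**Lemma 3.5.** *For interior $\tau$,*

$$
\Pr\big(\mathcal G_\tau\cap\{k_0=0,\ \Lambda_\tau<1/Q\}\big)=O^*(Q^{-1/2}).
$$

**Lemma 3.6.** *Let $\tau$ be regular and write $\mathcal A=\mathcal A_\tau$. Define*

$$
\Phi(x,\nu)=\begin{pmatrix}\nabla_xc(x,t_\tau)+J_{\mathcal A}(x,t_\tau)^T\nu-\xi_\tau\\ f_{\mathcal A}(x,t_\tau)\end{pmatrix},
\qquad \zeta^0=(\hat x_\tau,(\hat\lambda_\tau)_{\mathcal A}).
$$

*Then $\Phi'(\zeta^0)$ is invertible, and the iteration*

$$
\zeta^{k+1}=\zeta^k-\Phi'(\zeta^0)^{-1}\Phi(\zeta^k) \tag{3.6}
$$

*converges to a point $\zeta^*$ with $\|\zeta^k-\zeta^*\|\le2^{-k}Q^2\sqrt\Delta$. With zero multipliers outside $\mathcal A$, this point is a strictly complementary KKT point of (1.1) at time $t_\tau$, and its curvature is at least $1/(2Q)$.*

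*Proof of Theorem 3.2.* Part (b) follows from Lemma 3.6.

For (a), let $\tau$ be interior. Suppose that $\mathcal G_\tau$ occurs and that none of the events in Lemmas 3.4 and 3.5 does. Since $k_L\le m$, the choice of $L$ gives

$$
k_0\le m/(\log_3P)^L<1 .
$$

Thus $\mathcal U_\tau(Q^2\sqrt\Delta)=\emptyset$, and consequently $\Lambda_\tau\ge1/Q$. Also $\|d_\tau\|\le K\sqrt\Delta\le\sqrt{Q\Delta}$. So $\tau$ is regular.

By (3.5) and $L\le P$, the expected fraction of steps that are not regular is at most $1/(2P)+P^{-3}+O^*(Q^{-1/2})$. This is at most $1/P$ when $C_0$ is large. ∎

## 4. Time-invariant problems

We now take $c$ and $f$ independent of $t$ and consider

$$
\min_x\ c(x)-a^Tx\quad\text{s.t.}\quad f(x)\in\mathcal K. \tag{4.1}
$$

The vector $a$ is random and is given to the algorithm. We assume that

$$
\Pr(\|a\|>P)\le1/P,\qquad d_{\mathrm{TV}}(a+u,\,a)\le P\|u\|\quad\text{for all }u\in\mathbb R^n, \tag{4.2}
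$$

where $d_{\mathrm{TV}}$ is the total variation distance between laws. By the inequalities of Markov and Pinsker, (4.2) holds for $a\sim N(0,s^2I)$ with $1/P\le s\le1$.

The idea is to invent a history of fluctuations that ends at the given instance, and to track along it.

**Theorem 4.1.** *Let $c$ and $f$ be independent of $t$ and satisfy Assumption 2.1 with a known $P$, omitting the condition on $\sigma$. Let $a$ satisfy (4.2), and let $\varepsilon\in(0,1)$. There is a randomized algorithm with the following properties, where $C$ is an absolute constant.*

*(a) With probability at least $1-3/P$, over $a$ and its own randomness, it returns a point within distance $\varepsilon$ of a strictly complementary KKT point of (4.1) with curvature at least $P^{-C}$.*

*(b) It uses at most*

$$
P^{\,C\left(1+\log(m+1)/\log\log P\right)}
$$

*function evaluations, gradient evaluations and projections onto polyhedra. These are followed by one evaluation of the Hessians and $\lceil\log_2(1/\varepsilon)\rceil$ iterations of (3.6).*

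*Proof.* Put $P'=P^3$ and $\sigma=P^{-3}$. If $\|a_0\|\le P$, the cost $c(x)-a_0^Tx$ and the constraints satisfy Assumption 2.1 with parameter $P'$. Take the parameters of Section 2 for $P'$, with equality in (2.1).

The algorithm draws $\tau$ uniformly from $\{1,\dots,T\}$ and samples $W$ on the grid, independently of each other and of $a$. It sets

$$
a_0=a-\sigma W(t_\tau).
$$

If $\|a_0\|>P$, it fails. Otherwise it runs the method for $\tau$ steps on the cost $c(x)-a_0^Tx-\sigma W(t)^Tx$. The problem at step $\tau$ is exactly (4.1). If that step is regular, the algorithm applies (3.6), and Lemma 3.6 gives the required output. The count in (b) follows from (2.1).

It remains to bound the probability of failure, which is an event determined by $(a_0,W,\tau)$. Suppose first that $a_0$ had the law of $a$ and were independent of $(W,\tau)$. Conditioning on $a_0$ and applying Theorem 3.2(a) would bound the failure probability by $1/P+1/P^3$.

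Now condition on $(W,\tau)$ and use (4.2). The actual law of $(a_0,W,\tau)$ differs from this product law, in total variation, by at most

$$
P\sigma\,\mathbb E\|W(t_\tau)\|\le P^{-2}\sqrt n\le1/P .
$$

The failure probability is therefore at most $3/P$. ∎

In the next statement we count exact real arithmetic operations and random samples.

**Corollary 4.2.** *Let $n\ge16$, let $s,\delta,\varepsilon\in(0,1)$, and let $a\sim N(0,s^2I_n)$. Each of the following holds with probability at least $1-\delta$.*

*(a) Let $c$ be a polynomial of fixed degree with coefficients in $[-1,1]$. A strict local minimizer of $c(x)-a^Tx$ on the unit sphere can be computed to distance $\varepsilon$ in $\operatorname{poly}(n/(s\delta))\log(2/\varepsilon)$ operations.*

*(b) Let $c$ be quadratic with coefficients in $[-1,1]$. An exact strict local minimizer of $c(x)-a^Tx$ on $[0,1]^n$ can be computed in $(n/(s\delta))^{O(\log n/\log\log n)}$ operations.*

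*Proof.* In (a), use the single equality $\|x\|^2-1=0$ and $\mathcal D=B_n(2)$. In (b), use the $2n$ bound constraints and $\mathcal D=[-1,2]^n$; the nearly active gradients are then orthonormal. In both cases, the hypotheses of Theorem 4.1 hold with some $P\ge3/\delta$ that is polynomial in $n/(s\delta)$, and (2.3) has a closed-form solution. In (b) the map $\Phi$ is affine, so one iteration of (3.6) is exact. ∎

## 5. Example

One might try to prove these results by showing that a perturbed problem has only well-conditioned KKT points, or that it satisfies a polynomial error bound. Both statements are false.

For $k\ge3$, consider the cost

$$
c(u,y)=\frac{u^3}{3}+u\,b(y)+\sum_{j=1}^ky_j(1-y_j),\qquad
b(y)=\sum_{j=1}^k2^{-j}y_j-\frac12,
$$

on the box $[-1,1]\times[0,1]^k$. These data satisfy Assumption 2.1 with $P$ polynomial in $k$.

**Proposition 5.1.** *For every $a=(a_0,\dots,a_k)$ with $\max_j|a_j|\le1/4$, problem (4.1) has both of the following:*

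*(a) a strict local minimizer with curvature at most $2^{1-k/2}$;*

*(b) a feasible point that is a KKT point for a cost vector within $2^{-k}$ of $a$, but has distance at least $1/8$ from every KKT point for $a$.*

*Proof.* The partial derivative of the objective in $y_j$ is $2^{-j}u+1-2y_j-a_j$. It is positive at $y_j=0$, negative at $y_j=1$, and can vanish only for $y_j\in[1/8,7/8]$. Thus every binary $y$ satisfies the KKT conditions in $y$ with strict complementarity. The partial derivative in $u$ is $u^2+b(y)-a_0$. On binary vectors, $b$ takes all values of a grid with spacing $2^{-k}$ from $-1/2$ to $1/2-2^{-k}$.

For (a), choose a binary $y$ with $0<a_0-b(y)\le2^{-k}$, and put $u=\sqrt{a_0-b(y)}$. The curvature is $2u$.

For (b), choose a binary $y$ with $0<b(y)-a_0\le2^{-k}$. The point $(0,y)$ is a KKT point once $a_0$ is replaced by $b(y)$. A KKT point for $a$ with the same $y$ has $u=-1$. Any other KKT point differs from $y$ by at least $1/8$ in some coordinate. ∎

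By Doob's inequality, $\|\xi(t)\|\le1/4$ on all of $[0,1]$ with probability at least $1-16n\sigma^2$. For a small inverse-polynomial $\sigma$, both pathologies are therefore present at every time with high probability. Theorem 3.2 still applies, with polynomial curvature and a polynomial constant in the error bound.

## 6. Conclusions and future directions

Under smoothness, boundedness and uniform LICQ, Brownian fluctuations of the cost keep a finely sampled running first-order method near well-conditioned local minimizers most of the time. Simulating such fluctuations gives a smoothed complexity bound for static nonconvex problems with logarithmic dependence on the accuracy. We close with the limitations and some open questions.

(1) The bound is only quasi-polynomial when there are many inequalities. The loss comes from applying Lemma 3.4 at $L$ scales. We do not know whether it can be removed.

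(2) The exponents are large and have not been optimized. When $m>0$, the method also stores its last $2N_L$ iterates.

(3) The theorem says nothing about the exceptional steps, and it does not claim global optimality.

(4) The method solves (2.3) in place of the regularized dual update of [1]. It would be useful to treat that update, as well as Brownian fluctuations in the constraints.

## Appendix A. Proof of Lemma 2.3

We use induction on $\tau$. After the safeguard acts, each iterate equals an earlier one and (2.4) is trivial. So assume that it has not acted, and suppress the argument $t_\tau$.

The point $w=w_\tau$ is an iterate from at most $2N_L$ steps earlier. Hence

$$
\psi(w)\le\alpha/2+2P^{3/2}N_L\Delta\le\alpha .
$$

Write $f,J,I$ for the values at $w$. Let $G=\nabla c(w)-\xi_\tau$, so that $\|G\|\le2P^3$.

Let $\bar f$ be the projection of $f$ onto $\mathcal K$. By Assumption 2.1(c), there is $d^0$ with $f_I+J_Id^0=\bar f_I$ and $\|d^0\|\le P\alpha$. The linearized constraints outside $I$ hold strictly for every $d$ with $\|d\|\le P^{-2}$. Thus $d^0$ is feasible for (2.3).

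The solution $d$ is the projection of $-\alpha G$ onto the feasible polyhedron. Therefore

$$
\|d\|\le\|d^0\|+2\alpha\|G\|\le5\alpha P^3\le P^{-2}.
$$

It follows that $w+d\in\mathcal D$ and that the multiplier $\lambda$ is supported on $I$. Since $J^T\lambda=-G-d/\alpha$, the multiplier is unique and $\|\lambda\|\le7P^4\le P^5$.

Taylor's theorem gives

$$
\psi(w+d)\le\tfrac12P^{3/2}\|d\|^2\le\tfrac{25}{2}P^{15/2}\alpha^2\le\alpha/2 .
$$

By complementarity and $\lambda^T\bar f\le0$,

$$
G^Td=-\|d\|^2/\alpha+\lambda^Tf\le-\|d\|^2/\alpha+P^5\psi(w).
$$

Consequently

$$
\Psi_\tau(w+d)\le\Psi_\tau(w)-\Big(\frac1\alpha-\frac P2-\frac{P^{13/2}}2\Big)\|d\|^2,
$$

which implies (2.4). ∎

## Appendix B. Comparison of two iterates

**Lemma B.1.** *Let $1\le s<s'$ be steps before the safeguard acts, and let $r\in\{r_0,\dots,r_L\}$ satisfy $(s'-s)\Delta\le r^2$. Suppose that each of $\|\hat x_{s'}-\hat x_s\|$, $\|d_s\|$, $\|d_{s'}\|$ and $\|\xi_{s'}-\xi_s\|$ is at most $Kr$. Then $g_{s'}-g_s$ and $\hat\lambda_{s'}-\hat\lambda_s$ are $O^*(r)$, and*

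$$
g_{s'}-g_s=J_s(\hat x_{s'}-\hat x_s)+O^*(r^2), \tag{B.1}
$$

$$
\xi_{s'}-\xi_s-\frac{d_{s'}-d_s}{\alpha}
=H_s(w_{s'}-w_s)+J_s^T(\hat\lambda_{s'}-\hat\lambda_s)+O^*(r^2). \tag{B.2}
$$

*Moreover, $I(\hat x_s,t_s)$ contains every $i$ with $g_{s,i}\ge-r$ or $g_{s',i}\ge-r$.*

*Proof.* The first relation in (3.1) and Taylor's theorem give (B.1). Thus both $g_s$ and $g_{s'}$ equal $f(\hat x_s,t_s)+O^*(r)$. Since $r\le Q^{-2}$, the last assertion follows. In particular, both multipliers are supported on $I(\hat x_s,t_s)$.

The second relation in (3.1) and the bound on the multipliers give

$$
\xi_k=\nabla_xc(\hat x_s,t_s)+J_s^T\hat\lambda_k+O^*(r),\qquad k=s,s'.
$$

Subtracting and using Assumption 2.1(c), we get $\hat\lambda_{s'}-\hat\lambda_s=O^*(r)$. We may now expand the same relation one order further:

$$
\xi_k-\frac{d_k}{\alpha}=\nabla_x\mathcal L(\hat x_s,\hat\lambda_s,t_s)+H_s(w_k-\hat x_s)+J_s^T(\hat\lambda_k-\hat\lambda_s)+O^*(r^2),\qquad k=s,s'.
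$$

Subtracting gives (B.2). ∎

## Appendix C. Proof of Lemma 3.4

Write $s=s_j$, $s'=s_{j-1}$, $r=r_j$ and $\eta=Qr_{j-1}=r/Q$. By (2.2), both $r^2$ and $\sqrt\Delta$ are at most $\eta$. On $\mathcal G_\tau$, Lemma B.1 applies. Define

$$
A=\{i:g_{s',i}\ge-\eta\},\qquad Z=\{i\le m:\hat\lambda_{s',i}\le\eta\}.
$$

By complementarity, $A\cup Z$ contains all $m+p$ indices and $A\cap Z=\mathcal U_{s'}(\eta)$. By Lemma B.1, $A\subseteq I(\hat x_s,t_s)$.

*There are few possible pairs $(A,Z)$.* Take $i\le m$ outside $\mathcal U_s(Qr)$. There are two cases.

- If $\hat\lambda_{s,i}>Qr$, then $\hat\lambda_{s',i}>Qr-O^*(r)>\eta$, so $i\in A\setminus Z$.
- If $g_{s,i}<-Qr$, then likewise $g_{s',i}<-\eta$, so $i\in Z\setminus A$.

Each index of $\mathcal U_s(Qr)$ has at most three possibilities. So on $\mathcal G_\tau$, the pair $(A,Z)$ belongs to an $\mathcal F_s$-measurable family of at most $3^{k_j}$ pairs. We keep in this family only pairs that cover all indices and have $A\subseteq I(\hat x_s,t_s)$.

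*Each pair constrains the noise.* For a pair in the family, let

$$
V=\big\{(y,\nu)\in\mathbb R^n\times\mathbb R^{m+p}:(g_s+J_sy)_A=0,\ (\hat\lambda_s+\nu)_Z=0\big\}.
$$

By Assumption 2.1(c), this is an affine space of dimension

$$
n-|A|+m+p-|Z|=n-|A\cap Z|.
$$

Suppose that $\mathcal G_\tau$ occurs and this pair is the actual one. By (B.1), the vector $(\hat x_{s'}-\hat x_s,\hat\lambda_{s'}-\hat\lambda_s)$ satisfies the equations of $V$ up to $O^*(\eta)$. By Remark 2.2, it lies within $O^*(\eta)$ of $V$.

On $\mathcal G_\tau$, both $d_s$ and $d_{s'}$ are $O^*(\sqrt\Delta)$. Hence (B.2) places $\xi_{s'}-\xi_s$ within $O^*(\eta)$ of

$$
\{H_sy+J_s^T\nu:(y,\nu)\in V\}.
$$

This affine space is $\mathcal F_s$-measurable and has codimension at least $|A\cap Z|$. The increment $\xi_{s'}-\xi_s$ is independent of $\mathcal F_s$ and has law $N(0,\sigma^2r^2I)$. Project it onto $|A\cap Z|$ orthonormal normal directions. The conditional probability that it is this close to the affine space is at most $\beta^{|A\cap Z|}$, where

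$$
\beta=O^*(\eta/(\sigma r))=O^*(1/Q).
$$

For large $C_0$ we have $P\beta\le1$.

*Union bound.* If $k_{j-1}>k_j/\log_3P$, then $|A\cap Z|\ge l:=\lfloor k_j/\log_3P\rfloor+1$. Also $3^{k_j}\le P^l$. The conditional probability of the event in the lemma is therefore at most

$$
3^{k_j}\beta^l\le(P\beta)^l\le P\beta=O^*(1/Q). \qquad ∎
$$

## Appendix D. Proof of Lemma 3.5

Condition on $\mathcal F_\tau$. We may assume that the safeguard has not yet acted, that $k_0=0$, and that $h:=\Lambda_\tau<1/Q$. Choose a unit vector $v\in\mathcal T_\tau$ attaining $\Lambda_\tau$. Then $v^TH_\tau y=h\,v^Ty$ for all $y\in\mathcal T_\tau$.

Put $r=r_0$, $y_k=\hat x_{\tau+k}-\hat x_\tau$ and $u_k=v^Ty_k$. On $\mathcal G_\tau$ there is no recall in the next $Q$ steps. So for $1\le k\le Q$,

$$
d_{\tau+k}=y_k-y_{k-1},\qquad w_{\tau+k}-w_\tau=y_{k-1}+d_\tau,
$$

and Lemma B.1 applies to the steps $\tau$ and $\tau+k$.

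Since $k_0=0$, every inequality has either a multiplier or a slack larger than $Qr$ at step $\tau$. These quantities change by $O^*(r)$. Hence $\mathcal A_{\tau+k}=\mathcal A_\tau$, and both multipliers are supported on this set. It follows that

$$
v^TJ_\tau^T(\hat\lambda_{\tau+k}-\hat\lambda_\tau)=0 .
$$

Moreover, (B.1) and Remark 2.2 show that $y_k$ is within $O^*(r^2)$ of $\mathcal T_\tau$. Thus $v^TH_\tau y_k=hu_k+O^*(r^2)$.

Multiplying (B.2) by $v^T$ now gives

$$
v^T(\xi_{\tau+k}-\xi_\tau)+b=\frac{u_k-qu_{k-1}}{\alpha}+O^*(r^2),\qquad 1\le k\le Q. \tag{D.1}
$$

Here $q=1-\alpha h\ge1-1/Q$ and $b=v^T(d_\tau/\alpha-H_\tau d_\tau)$ are $\mathcal F_\tau$-measurable.

Define

$$
\omega_k=q^{Q-k},\qquad \Omega=\sum_{k=1}^Q\omega_k,\qquad
S=\sum_{k=1}^Q\omega_k\big(v^T(\xi_{\tau+k}-\xi_\tau)+b\big).
$$

With these weights, the right side of (D.1) telescopes. Since $u_0=0$ and $|u_Q|\le Kr$, on $\mathcal G_\tau$ we have

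$$
S=u_Q/\alpha+O^*(\Omega r^2)=O^*(r+\Omega r^2). \tag{D.2}
$$

On the other hand, given $\mathcal F_\tau$ alone, $S$ is Gaussian with variance

$$
\Sigma^2=\sigma^2\Delta\sum_{l=1}^Q\Big(\sum_{k=l}^Q\omega_k\Big)^2 .
$$

The term $l=1$ gives $\Sigma\ge\sigma\sqrt\Delta\,\Omega$. The bound $\omega_k\ge(1-1/Q)^Q\ge1/4$ gives $\Sigma^2\ge\sigma^2\Delta Q^3/48$. Since the density of $S$ is at most $1/\Sigma$, the conditional probability of the bound in (D.2) is

$$
O^*\Big(\frac{r}{\sqrt\Delta\,Q^{3/2}}+\frac{r^2}{\sqrt\Delta}\Big)
=O^*\big(Q^{-1/2}+Q^2\sqrt\Delta\big)=O^*(Q^{-1/2}).
$$

The last step uses $\sqrt\Delta\le Q^{-3}$, which follows from (2.1). ∎

## Appendix E. Proof of Lemma 3.6

By (3.1) and regularity, $\Phi(\zeta^0)=O^*(\sqrt{Q\Delta})$ and $\mathcal A\subseteq I(\hat x_\tau,t_\tau)$. With $B=(J_\tau)_{\mathcal A}$, we have

$$
D:=\Phi'(\zeta^0)=\begin{pmatrix}H_\tau&B^T\\B&0\end{pmatrix}.
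$$

We first bound $D^{-1}$. Suppose that $D(y,\nu)=(e_1,e_2)=e$. Write $y=y'+y''$, with $y'\in\ker B$ and $y''\perp\ker B$. Then $\|y''\|\le P\|e_2\|$, and

$$
\|y'\|^2/Q\le y'^TH_\tau y'=y'^T(e_1-H_\tau y'').
$$

So $y=O^*(Q\|e\|)$, and $\|\nu\|\le P\|e_1-H_\tau y\|=O^*(Q\|e\|)$. Hence $D$ is invertible and $D^{-1}=O^*(Q)$.

Let

$$
\rho=2\|D^{-1}\|\,\|\Phi(\zeta^0)\|=O^*(Q^{3/2}\sqrt\Delta).
$$

Since $\sqrt\Delta\le Q^{-3}$, we also have $\rho=O^*(Q^{-3/2})$. On the ball of radius $\rho$ about $\zeta^0$, the primal variable stays in $\mathcal D$ and $\Phi'$ is $O^*(1)$-Lipschitz. The map $\zeta\mapsto\zeta-D^{-1}\Phi(\zeta)$ therefore has Lipschitz constant $O^*(Q\rho)=O^*(Q^{-1/2})\le1/2$ on this ball. It moves the center by at most $\rho/2$, so it maps the ball into itself. The contraction principle gives a zero $\zeta^*$ of $\Phi$ with

$$
\|\zeta^k-\zeta^*\|\le2^{-k}\rho\le2^{-k}Q^2\sqrt\Delta .
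$$

At step $\tau$, the multipliers of the active inequalities and the slacks $-g_{\tau,i}$ of the inactive ones exceed $Q^2\sqrt\Delta$. The multipliers and slacks at $\zeta^*$ differ from them by $O^*(\rho+Q\Delta)=O^*(Q^{3/2}\sqrt\Delta)$, so they remain positive. Thus $\zeta^*$ gives a strictly complementary KKT point with active set $\mathcal A$.

Finally, a unit tangent vector $v$ at this point satisfies $Bv=O^*(\rho)$, so it lies within $O^*(\rho)$ of $\mathcal T_\tau$. The Hessian of the Lagrangian differs from $H_\tau$ by $O^*(\rho)$. The curvature is therefore at least $1/Q-O^*(\rho)\ge1/(2Q)$. ∎
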